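# Ising Graphical Learning for Blockwise Missing Multimodal Data: A Jump from log p to Nearly p Observations at About Half of the Modalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A well-conditioned Gaussian graphical model on $p$ variables, with bounded degree and edge weights bounded away from zero, can be learned from $O(\log p)$ blockwise missing observations once every pair of modalities is observed together. We show that this fails for binary data. Fix the number $M$ of modalities, and consider Ising models with unknown fields whose degree and parameters obey sufficiently permissive constant bounds. Suppose that all pairs of modalities are observed, but no two observation patterns together cover every modality. Then the minimax sample size for graph recovery is $p$, up to a polylogarithmic factor. It remains $p^{1-o(1)}$ after adding $o(\log p)$ complete cases. Without complete cases, no polynomial-time algorithm succeeds unless NP = RP. Conversely, if each half of the modalities is observed together with any two further modalities, an imputation-free algorithm needs only $O(\log p)$ observations, even for bounded variables of mixed type. When the patterns are all sets of $k\ge2$ modalities, the first regime holds for $2k<M$ and the second for $2k\ge M+3$. At most two values of $k$ remain open.

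## 1 INTRODUCTION

In a study with many modalities, few subjects or none may be measured on all of them. Direct methods respond by estimating each second moment from the subjects for whom it is available (Kolar and Xing, 2012; Yu et al., 2020). Graves et al. (2026) use this approach to learn Gaussian graphical models from blockwise missing data. They require only that every pair of modalities be observed together, and under an irrepresentability condition their sample size is logarithmic in the dimension. They name their distributional assumption as a limitation for multimodal data, where binary and ordinal measurements are common. This raises a basic question: can a graph on such variables be learned in high dimensions without complete cases?

There is good reason to expect so. Means and pair moments are sufficient statistics for an Ising model, so pairwise overlap identifies it. With complete data, $O(\log p)$ observations and polynomial time suffice (Bresler, 2015; Vuffray et al., 2016; Klivans and Meka, 2017). The same is true when entries are deleted independently (Hamilton et al., 2017; Goel et al., 2019). Goel et al. also mention independent deletion of blocks, but with a fixed number of blocks this leaves a constant fraction of complete cases. Jayakumar et al. (2026) learn from moments whose order grows with the interaction strength, which in our setting calls for correspondingly many modalities at once.

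The closest negative results are computational. They concern algorithms that receive only sufficient statistics (Bresler et al., 2014; Montanari, 2015), or variables that are never observed (Bogdanov et al., 2008). They give no sample size bound, and they do not cover a learner who sees joint samples of a constant fraction of the variables and sees every pair of variables.

We show that pairwise overlap is not enough, and that the overlap needed in the worst case is about half of the modalities. Our contributions, for a fixed number of modalities, are the following.

- If no two patterns cover all modalities, we prove that bounded-degree Ising models need $p/(\log p)^{O(1)}$ observations, regardless of computation. This requires the constant bounds defining the model class to be sufficiently permissive. Under pairwise overlap, $O(p)$ observations suffice.
- For the same designs and class, $p^{1-\gamma}$ incomplete observations, with $\gamma>0$ fixed, reduce the number of complete cases needed by at most a constant factor.
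- For the same designs and class, recovery without complete cases is NP-hard under randomized reductions, even with polynomially many observations.
- For designs with slightly more than half overlap, we give an algorithm using $O(\log p)$ observations and $O(p^2\log p)$ time. It allows bounded variables with unknown base distributions.

The lower bounds come from secure multiparty computation. We treat modalities as parties and an observation pattern as a coalition. Our design condition is the one under which parties can compute any function while hiding its inputs from each coalition (Hirt and Maurer, 2000). We build such a computation inside an Ising model and use it to conceal an edge.

### 1.1 NOTATION

Write $[p]=\{1,\dots,p\}$. The variables are partitioned into $M\ge2$ modalities $\mathcal I_1,\dots,\mathcal I_M$ of size $p/M$. Equal sizes are used only in the lower bounds.

A *design* $\mathcal J$ is a nonempty family of subsets of $[M]$, called *patterns*. For each $S\in\mathcal J$ we receive $n$ observations of the variables in $\bigcup_{a\in S}\mathcal I_a$. Where stated, we also receive $n_0$ complete cases. All observations are independent draws from the same model. Both $M$ and $\mathcal J$ are fixed as $p\to\infty$. Constants $c,C$ may depend on $M$ and on the bounds defining the model class.

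**Assumption 1.1** (Pairwise Overlap)**.** *Every two modalities belong to a common pattern.*

### 1.2 GRAPHICAL MODELS FOR BINARY AND MIXED DATA

An Ising model on $\{\pm1\}^p$ is

$$P_\theta(x)=\frac1{Z(\theta)}\exp\Big(\sum_i\theta_ix_i+\sum_{i<j}\theta_{ij}x_ix_j\Big).$$

We call the variables *spins*, the exponent the *energy*, the $\theta_i$ *fields* and the $\theta_{ij}$ *couplings*. The edge set is $E(\theta)=\{(i,j):\theta_{ij}\ne0\}$.

For $d\geq1$ and $0<\alpha\le\beta$, let $\Theta=\Theta_p(d,\alpha,\beta)$ contain the models with maximum degree at most $d$, with $|\theta_i|\le\beta$, and with $\alpha\le|\theta_{ij}|\le\beta$ on edges. Let $n^*(p)$ be the least $n$ for which some estimator returns $E(\theta)$ with probability at least $2/3$ for every $\theta\in\Theta$.

Our algorithm applies to the larger class of *mixed models*

$$P(dx)\propto\exp\Big(\sum_{i<j}\theta_{ij}x_ix_j\Big)\prod_i\mu_i(dx_i),\qquad \max_i\sum_{j\neq i}|\theta_{ij}|\le\lambda. \tag{1}$$

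Here the $\mu_i$ are unknown probability measures on $[-1,1]$ with variance at least $\sigma^2$. This class contains $\Theta$ when $\lambda=d\beta$ and $\sigma=1/\cosh\beta$.

## 2 METHODOLOGY

### 2.1 AVAILABLE-CASE LIKELIHOOD

Let $\chi(x)=((x_i)_i,(x_ix_j)_{i<j})$. Under Assumption 1.1, each coordinate of $\chi$ is seen at least $n$ times. Let $\tilde\chi$ be the vector of available-case averages, and define

$$\hat\theta\in\arg\min_{\theta\in\Theta}\ \log Z(\theta)-\langle\theta,\tilde\chi\rangle. \tag{2}$$

This is the binary counterpart of inserting a pilot covariance into the Gaussian likelihood. It is not computationally efficient.

### 2.2 SPLIT SCREENING

Nodewise methods need a variable and all of its neighbors in one observation. We relax this by dividing the neighbors between two observation patterns.

**Assumption 2.1** (Split Design)**.** *For each modality $a$ there is a partition $[M]=A\cup B$ such that, for every modality $b$, each of $A\cup\{a,b\}$ and $B\cup\{a,b\}$ is contained in a pattern.*

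Fix $i\in\mathcal I_a$. For independent observations $X,X'$, put $u_j=(X_i-X_i')(X_j-X_j')$ for $j\ne i$. Write $w=w_A+w_B$ for the decomposition of $w\in\mathbb R^{p-1}$ according to the partition, and define

$$G_j(w)=-\mathbb E\big[u_je^{-\langle w_A,u\rangle}\big]-\mathbb E\big[u_je^{-\langle w_B,u\rangle}\big]. \tag{3}$$

For $j\in\mathcal I_b$, the first term involves only the modalities $A\cup\{a,b\}$ and the second only $B\cup\{a,b\}$.

---

**Algorithm 1** Split Screening at node $i$

**Input:** data and $\lambda$. Set $n'=\lfloor n/2\rfloor$, $\gamma=\frac18e^{-4\lambda}\sqrt{2\log(2p)/n'}$ and $\Gamma=0\in\mathbb R^{p-1}$.

**for** $t=1,\dots,n'$ **do**

1. Set $w^t_j=-\lambda\sinh(\gamma\Gamma_j)/\sum_l\cosh(\gamma\Gamma_l)$ for each $j$.
2. Form $\hat G^t$ by evaluating each integrand of Eq. 3 at $w^t$, using observations $2t-1$ and $2t$ of a pattern containing its modalities.
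3. Set $\Gamma\leftarrow\Gamma+\hat G^t$.

**return** $(\hat\theta_{ij})_{j\ne i}=\frac1{n'}\sum_tw^t$.

---

Exponential reweighting comes from interaction screening (Vuffray et al., 2016). The multiplicative update follows Klivans and Meka (2017) and Goel et al. (2019). Differencing two observations to remove unknown base measures is used by Yang et al. (2018).

## 3 THEORETICAL FINDINGS

We state the sample size bounds first, then computational hardness, then the guarantee for Algorithm 1. Proofs are in Appendix A.

### 3.1 MINIMAX SAMPLE SIZE

**Assumption 3.1** (Uncovered Design)**.** *$S\cup T\ne[M]$ for all $S,T\in\mathcal J$.*

**Assumption 3.2** (Model Class)**.** *$d\ge d_0$, $\alpha\le\alpha_0$ and $\beta\ge\beta_0$, where $d_0,\alpha_0,\beta_0$ are the positive constants, depending only on $M$, fixed in Appendix A.1.*

The design consisting of all pairs among $M\ge5$ modalities satisfies Assumptions 1.1 and 3.1.

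**Theorem 3.1** (Sample Size Lower Bound)**.** *Let Assumptions 3.1 and 3.2 hold. There is $C=C(M)$ such that the following is true for all large $p$. Given $n$ observations per pattern and $n_0\ge0$ complete cases with*

$$1\le n\le\frac{p\,e^{-Cn_0}}{(\log p)^C},$$

*every estimator fails to return $E(\theta)$ with probability at least $1/2$ for some $\theta\in\Theta$.*

**Theorem 3.2** (Sample Size Upper Bound)**.** *Let Assumption 1.1 hold. There is $C=C(d,\alpha,\beta)$ such that, if $n\ge Cp$, the estimator in Eq. 2 satisfies $E(\hat\theta)=E(\theta)$ with probability at least $2/3$ for every $\theta\in\Theta$.*

**Remark:** If $n\le p^{1-\gamma}$, Theorem 3.1 forces $n_0\ge c\gamma\log p$. Since $O(\log p)$ complete cases suffice on their own, discarding all incomplete observations is then minimax optimal up to a constant factor.

**Remark:** The two models compared in the proof differ in one edge and in order $N$ fields, each shifted by $N^{-1/2}$, where $N$ is nearly $p$ when $n_0=0$. Together the small shifts tilt a bit that no pattern can see, and the tilt cancels the visible effect of the edge. Such small differences are essential. If all parameters come from a known finite set, the proof of Theorem 3.2 gives $O(\log p)$, in line with the known-weights bound of Santhanam and Wainwright (2012).

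### 3.2 COMPUTATIONAL HARDNESS

**Theorem 3.3** (Hardness of Graphical Recovery)**.** *Let Assumptions 3.1 and 3.2 hold. Suppose a randomized algorithm runs in time polynomial in $p$, uses polynomially many observations per pattern and no complete cases, and returns $E(\theta)$ with probability at least $2/3$ for every $\theta\in\Theta$. Then NP = RP.*

### 3.3 GRAPHICAL RECOVERY ABOVE ONE HALF

**Theorem 3.4** (Elementwise Convergence)**.** *Let Assumption 2.1 hold, let $n\ge2$, and let the data follow Eq. 1. Running Algorithm 1 at all nodes takes $O(Mnp^2)$ operations. With probability at least $1-1/p$,*

$$\max_{i\ne j}|\hat\theta_{ij}-\theta_{ij}|^2\le\frac{20\lambda e^{20\lambda}}{\sigma^4}\sqrt{\frac{\log(2p)}{\lfloor n/2\rfloor}}.$$

*If all nonzero couplings have magnitude at least $\alpha$, thresholding at $\alpha/2$ therefore recovers the graph once $n\ge C(\lambda,\sigma,\alpha)\log p$.*

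**Corollary 3.4.1.** *Let Assumption 3.2 hold, and let $\mathcal J$ consist of all sets of $k\ge2$ modalities.*

1. *If $2k<M$, then $p/(\log p)^C\le n^*(p)\le Cp$ for large $p$, and polynomial-time recovery implies NP = RP.*
2. *If $2k\ge M+3$, then $n^*(p)\asymp\log p$, and this order is attained in time $O(p^2\log p)$.*

Part 1 combines Theorems 3.1–3.3. For part 2, divide the modalities other than $a$ into two groups of size at most $\lfloor M/2\rfloor\le k-2$ and apply Theorem 3.4. Order $\log p$ is necessary even with complete data (Santhanam and Wainwright, 2012, Theorem 1).

**Remark:** The two design conditions are nearly complementary in general. Suppose Assumption 3.1 fails, so that $S\cup T=[M]$. Then the design consisting of all enlargements of its patterns by up to two modalities satisfies Assumption 2.1, with $A=S$ and $B=[M]\setminus S$.

## 4 DISCUSSION

For Gaussian data, pairwise overlap supports both identification and high-dimensional learning. For binary data it guarantees identification, but the worst-case sample size can be exponentially larger than with complete data. Complete cases are one remedy. Patterns containing slightly more than half of the modalities are another.

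Two limitations remain. First, we do not settle the range $M\le2k\le M+2$, which includes three or four modalities observed only in pairs. Second, the lower bounds are worst-case statements. Their constants $d_0$ and $\beta_0$ are large, and the hard models have long-range dependence. They rule out uniform guarantees over $\Theta$, but not guarantees under additional weak-dependence assumptions.

## A THEORETICAL SECTION: PROOFS

Assumption 3.1 is in force in Sections A.1, A.2, A.3 and A.5. Section A.1 shows that a bounded-degree Ising model can run a hidden computation. Section A.2 lets that computation act on visible spins. Both lower bounds follow from these tools.

### A.1 HIDDEN COMPUTATION IN AN ISING MODEL

**Definition A.1** (Template)**.** *A template consists of:*

- *core spins $s=(s_i)$, each assigned to a modality;*
- *a Boolean circuit $\mathcal C$ of fan-in and fan-out at most two, whose sources are independent fair bits and whose outputs $\zeta_j\in\{\pm1\}$ are called ports;*
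- *for each port $j$, an owner in $[M]$ and a core spin $i(j)$ to which it is attached, with at most $2M$ ports per core spin.*

Let $\nu$ be the law of the ports. For an energy $H$ on the core spins, set

$$Q_H(s,\zeta)\propto e^{H(s)}\,\nu(\zeta)\prod_j\big(1+\tfrac12\zeta_js_{i(j)}\big). \tag{4}$$

The *ideal view* of $S\subseteq[M]$ consists of the ports owned by $S$, the core spins attached to them, and the core spins assigned to $S$. We count sources and ports as gates. Let $m$ be the number of gates and $n_g$ the number of ports reachable from gate $g$.

**Proposition A.2.** *Let $0<\eta<1/2$ and $\Lambda=2\lceil C\log(m/\eta)\rceil$, with $C$ sufficiently large. One can add $O\big(\Lambda\sum_g(n_g+\Lambda)\big)$ spins, each assigned to a modality, and define an Ising energy $H_*$ with the following properties.*

1. *No term of $H_*$ involves core spins only. Its degree, fields and couplings are bounded, and its nonzero couplings are bounded away from zero, by constants depending only on $M$.*
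2. *For each $S\in\mathcal J\cup\{[M]\}$ there is a Markov kernel $\mathsf K_S$ that does not depend on $H$. For every $H$, applying $\mathsf K_S$ to the ideal view under $Q_H$ gives a law within total variation $\eta$ of the law of the spins of $S$ under the energy $H_*+H$.*
3. *For $S\in\mathcal J$, the kernel can be sampled to accuracy $\eta$ in time polynomial in the template size and $1/\eta$.*

Put $\epsilon=4^{-M}$. We fix $d_0$ to exceed the degree bound in part 1 by one, $\beta_0\ge1$ to bound the parameters, and $\alpha_0\le\epsilon/2$ to bound the nonzero couplings from below.

**Proof.**

*Step 1: Distributing the circuit.* We use the protocol of Maurer (2006), regarding bits as elements of $\mathbb F_2$. A bit $v$ is stored as shares with $v=\sum_{T\in\mathcal J}v_T$, where every modality outside $T$ holds $v_T$. A modality *deals* a bit by drawing uniform shares with that sum and sending them to their holders. The circuit is evaluated as follows.

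- At a source, every modality deals a fresh bit, and the results are added.
- Addition is done share by share. A constant is added to one fixed share.
- To multiply $v$ and $v'$, each product $v_Tv'_{T'}$ is computed and dealt by a fixed modality outside $T\cup T'$, and the results are added. Assumption 3.1 provides this modality.
- At a port, the owner receives all shares and adds them.

This gives a circuit $\mathcal C'$ whose gates have owners, and in which any gate with an input from another owner is a copy gate. Each gate of $\mathcal C$ becomes $O(1)$ gates of fan-in and fan-out at most two, which reach only ports reached by the original. By inserting copies, we make each port a copy gate whose parent has the same owner and reaches no other port. From now on, gates are those of $\mathcal C'$, and $b_g\in\{\pm1\}$ is the value of gate $g$.

Fix $S\in\mathcal J$. Let $\mathcal R$ list the source bits dealt by members of $S$, and all shares with index $T\ne S$ from all deals. Whatever bit is dealt, these shares are fresh uniform bits. Also, each source of $\mathcal C$ includes a fresh bit from outside $S$. Hence $\mathcal R$ is uniform and independent of $\zeta$.

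By induction, $\mathcal R$ determines every share $v_T$ with $T\ne S$, and hence every bit dealt by a member of $S$. Members of $S$ receive a share $v_S$ only at their own ports, where the port value determines it. Thus:

> (P) The values $b_g$ at gates owned by $S$ are efficiently computable from $\mathcal R$ and the ports owned by $S$.

*Step 2: A noisy network.* We encode each bit in many spins and restore it by majorities on expanders, following von Neumann (1956) and Pippenger (1985).

There is an odd constant $D\ge3$ such that, for each $L$, one can construct in polynomial time a $D$-regular multigraph on $[L]$ whose nontrivial eigenvalues have modulus at most $D/16$. Powers of explicit expanders have this property (Hoory et al., 2006). The spectral bound has two standard consequences.

- (E1) If $|A|\le L/4$, at most $|A|/16$ vertices have a majority of their neighbors in $A$.
- (E2) If $|A|\le L/2$, at least $|A|$ edges leave $A$.

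For (E1), note that the fractions of neighbors in $A$ have total squared deviation at most $|A|/256$ from $|A|/L$. Each vertex in question contributes at least $1/16$.

Fix a rational $\kappa>0$ with $2\kappa^{1/80}\le e^{-1}$ and $2^{D+1}\sqrt\kappa\le1/4$. Let $L_g$ be the least power of two that is at least $2n_g+\Lambda$. These widths do not increase along arcs, and $L_g\le2^{\Lambda/2}$ for $C$ large. Give gate $g$ a *gate layer* of $L_g$ spins in its owner's modality.

- A source layer has law proportional to $\kappa^{\#\{\text{disagreeing expander edges}\}}$. Write it as $b_g\xi_g$, where $b_g$ is its majority sign, with ties broken by the first spin. By symmetry, $b_g$ is fair and independent of $\xi_g$.
- An arc $g'\to g$ becomes a *wire* with layers $1,\dots,\Lambda$, owned by the owner of $g'$. Layer $0$ is the gate layer of $g'$. Widths halve until they reach $L_g$ and then stay fixed. Site $i$ takes the majority of the expander neighbors of $i$ in the preceding layer.
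- At a gate other than a source, site $i$ applies the gate to site $i$ of the last layer of each incoming wire.

Every site outside the source layers is flipped independently with probability $\kappa$ when it is computed. The *block* of $g$ is its gate layer together with its incoming wires. For a gate other than a source, let $\xi_g$ record the flips in its block. Write $\mathbb P$ for the joint law of $b$ and $\xi$.

*Step 3: Wires remember only the encoded bit.* Let $R_g$ be the event that more than $1/80$ of some layer in block $g$ is flipped. For a source, let it be the event that more than $1/10$ of $\xi_g$ is negative. A union bound over subsets, using (E2) for sources, gives

$$\mathbb P(R_g)\le(2\Lambda+1)e^{-L_g}. \tag{5}$$

Suppose none of these events occurs at $g$ or its ancestors. Then at most $1/10$ of the gate layer of $g$ differs from $b_g$. Indeed, by induction and (E1), the error fraction in each wire layer is at most $2\cdot\frac1{10}\cdot\frac1{16}+\frac1{80}=\frac1{40}$. In the gate layer it is at most $\frac2{40}+\frac1{80}$.

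Correctness is not enough, because the positions of the errors could reveal hidden values. Let $F_g$ be the event that some wire into $g$ contains a set of $\ell\ge\Lambda/2$ sites with two properties: at least half are flipped, and all are reachable from one last-layer site by following inputs within the set. Given that site, there are at most $2^{D\ell}$ such sets, as one can record which inputs of each member belong to the set. Hence

$$\mathbb P(F_g)\le2L_g\sum_{\ell\ge\Lambda/2}(2^{D+1}\sqrt\kappa)^\ell\le4L_g2^{-\Lambda}. \tag{6}$$

Suppose that $F_g$ also fails. We claim that each wire $g'\to g$ outputs exactly $b_{g'}y$, where $y$ is its output on the all-plus input with the same flips.

The layer maps are odd, so assume $b_{g'}=1$. Call a site *wrong* if it is negative in either of the two runs. At most $1/5$ of each layer is wrong. If the outputs differ, let $A_\Lambda$ consist of one site where they differ, and let $A_{t-1}$ be the set of wrong inputs of $A_t$. A difference can be traced back to layer $0$, so every $A_t$ is nonempty. If $f_t$ sites of $A_t$ are flipped, (E1) gives

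$$|A_t|\le|A_{t-1}|/16+f_t. \tag{7}$$

Let $\ell_t=\sum_{t'>t}|A_{t'}|$. Some $t\le\Lambda/2$ has $|A_t|\le\ell_t$, since otherwise repeated doubling gives $|A_0|>2^{\Lambda/2}\ge L_{g'}$. For this $t$, summing Eq. 7 over $t'>t$ shows that at least $7\ell_t/8$ sites of $\bigcup_{t'>t}A_{t'}$ are flipped. As $\ell_t\ge\Lambda/2$, the event $F_g$ occurs. This contradiction proves the claim.

*Step 4: Attaching the core.* All port blocks have the same form. When such a block is fed the all-plus input, its gate layer has average spin at least $4/5$ outside $R_g$. So one fixed site of that layer has mean $\mu\ge3/4$.

For port $j$, let $z_j$ be the actual spin at this site, and let $y_j$ be its value on the all-plus input. Thus $y_j$ depends only on the flips in the port's block. Put $J=\operatorname{artanh}(1/(2\mu))\in[1/2,1]$ and define

$$P\propto\mathbb P\,e^{H(s)+J\sum_js_{i(j)}z_j},\qquad P^\circ\propto\mathbb P\,e^{H(s)+J\sum_js_{i(j)}\zeta_jy_j}.$$

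Averaging $e^{Js_{i(j)}\zeta_jy_j}$ over the flips gives $\cosh J\,(1+\frac12s_{i(j)}\zeta_j)$. Therefore the following hold under $P^\circ$.

- The pair $(s,\zeta)$ has law $Q_H$, and $\mathcal R$ is uniform and independent of it.
- Given $(b,s)$, the $\xi_g$ are independent, and those outside port blocks keep their original law.
- The flips in the block of port $j$ have density at most $4$ with respect to their original law. This density depends on $(b,s)$ only through $s_{i(j)}\zeta_j$.

By Step 3, the number of ports with $z_j\ne\zeta_jy_j$ is at most

$$V=\sum_g\big[(n_g+1)\mathbf 1_{R_g}+\mathbf 1_{F_g}\big].$$

So $dP/dP^\circ$ is proportional to a function $\rho$ with $e^{-2V}\le\rho\le e^{2V}$. By Eqs. 5–6 and $L_g\ge2n_g+\Lambda$,

$$\mathbb E^\circ e^{2V}\le\prod_g\Big(1+4e^{2n_g+4}\,\mathbb P(R_g)+4e^2\,\mathbb P(F_g)\Big)\le1+\eta/4$$

for $C$ large. It follows that $\mathrm{TV}(P,P^\circ)\le\mathbb E^\circ|\rho-1|\le\eta/4$ and $P^\circ(V>0)\le\eta/4$, uniformly in $H$.

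*Step 5: Pairwise interactions.* The source laws, the copy factors between modalities, and the port couplings are already Ising terms. Each remaining factor of $\mathbb P$ is one of finitely many positive rational-valued functions $\varphi$ of at most $D+1$ spins from one modality. We represent it with auxiliary spins in that modality, in the spirit of Martens et al. (2013).

Scale $\varphi$ so that $\varphi\ge2$. With $x$ and $v$ ranging over its configurations, consider the equations

$$\prod_v\big(1+c_v\,t^{\operatorname{dist}(x,v)}\big)=\varphi(x),$$

where $\operatorname{dist}$ is Hamming distance. At $t=0$ they have the solution $c_x=\varphi(x)-1$, with identity Jacobian. The implicit function theorem gives a positive nonsingular solution, necessarily algebraic, for some small rational $t>0$.

The left side is obtained by summing out variables $a_v\in\{0,1\}$ with energy $\sum_va_v(\log c_v+\operatorname{dist}(x,v)\log t)$. In $\pm1$ coordinates this is an Ising energy with couplings $\pm\frac14\log t$. This defines $H_*$. Each spin belongs to a bounded number of factors, so part 1 holds.

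*Step 6: The kernel.* Given the ideal view of $S\in\mathcal J$, draw $\mathcal R$ and use (P) to compute the gate values owned by $S$. Draw $\xi_g$ for every gate that is not a port, and for the ports owned by $S$, from the conditional laws in Step 4.

On $\{V=0\}$, Step 3 determines every gate layer owned by $S$ from these quantities. The values of its parents are known, because either they have the same owner or the gate is a copy. The outgoing wires are then determined as well. Finally, draw the auxiliary spins from their conditional laws. The bounds of Step 4 give part 2. For $S=[M]$, proceed in the same way after drawing $b$ from its law given $\zeta$, which does not depend on $H$.

For part 3, source layers are zero-field ferromagnetic Ising models, which can be sampled to any inverse-polynomial accuracy in polynomial time (Randall and Wilson, 1999). Port blocks have width $O(\Lambda)$, so the port site and $\mu$ can be computed with transfer matrices of size $2^{O(\Lambda)}$. Their tilted flips can be drawn by rejection sampling. The remaining operations are local. ∎

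### A.2 LINKS AND BIASES

Define $f:\{\pm1\}^M\to\{-1,0,1\}$ by $f(y)=s$ if, for some $S\in\mathcal J$, all coordinates of $y$ outside $S$ equal $s$. Put $f(y)=0$ otherwise. By Assumption 3.1 the complements of any two patterns intersect, so $f$ is well defined. Set

$$\psi(\zeta)=\sum_yf(y)\prod_{a=1}^M\frac{1+2y_a\zeta_a}{2}.$$

Then $\psi$ is odd and $|\psi|\le2^M$ on $\{\pm1\}^M$.

Fix $S\in\mathcal J$, $s\in\{\pm1\}$ and any values $\zeta_S$. Let the other coordinates be independent with mean $s/2$. For $a\notin S$, the $a$th factor then has mean $\mathbf 1\{y_a=s\}$. Hence

$$\mathbb E[\psi(\zeta)\mid\zeta_S]=s. \tag{8}$$

Our circuits first draw a *secret* $w$. They then draw groups of ports, independently given $w$, with parameters depending on $w$. There are two kinds of group.

- A *link* between core spins $s$ and $t$, with parameter $|u|\le\epsilon$, has ports $\zeta,\zeta'\in\{\pm1\}^M$ with law $4^{-M}(1+u\psi(\zeta)\psi(\zeta'))$. Modality $a$ owns $\zeta_a$ and $\zeta'_a$, which are attached to $s$ and $t$ respectively. We allow a *self-link*, in which $s$ and $t$ are the same spin.
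- A *bias* on $s$, with parameter $|u|\le1/2$, is one port with law $\frac12(1+2u\zeta)$ and a chosen owner.

If $u$ is a dyadic rational with $\ell$ digits, either group can be sampled exactly with $O(\ell)$ gates. The *reduced view* is the ideal view with its link ports removed.

**Lemma A.3.** *Retain $w$ as a variable in Eq. 4. Summing out a link gives the factor $1+ust$, and summing out a bias gives $1+us$. For $S\in\mathcal J$, the ideal view is obtained from the reduced view by drawing each link port owned by $S$ independently, equal to its core spin with probability $3/4$.*

**Proof.** Sum over the ports of a link that are owned outside $S$. By Eq. 8, the result is

$$(1+ust)\prod_{a\in S}\frac{1+\zeta_as/2}{2}\cdot\frac{1+\zeta'_at/2}{2}.$$

This proves both statements about links. For a bias, $\sum_\zeta\frac12(1+2u\zeta)(1+\zeta s/2)=1+us$. ∎

### A.3 THEOREM 3.1

Write $\operatorname{Aff}(P,Q)=\int\sqrt{dP\,dQ}$. Affinity is multiplicative over independent observations and does not decrease under a Markov kernel. The squared Hellinger distance $1-\operatorname{Aff}$ is convex.

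*Step 1: The template.* Let $K=|\mathcal J|$, let $N$ be large, and put $\delta=N^{-1/2}$. Define

$$\phi(U)=\frac1\delta\log\frac{\cosh(U+\delta)}{\cosh U}=\int_0^1\tanh(U+\delta x)\,dx.$$

We have $|\phi(0)|\le\delta$. On $[-1,1]$, $\phi'$ is bounded below by a positive constant and $\phi''$ is bounded, uniformly in $\delta$.

We first allow a real-valued secret, and round it in Step 4. The secret consists of a fair sign $b$ and a vector $\omega$ with coordinates $\omega_T$ and $\omega_{T,a}$, for $T\in\mathcal J$ and $a\notin T$. The coordinates are independent, and each is a sum of three independent uniform variables on $[-r,r]$. The density $\pi$ of $\omega$ therefore has compact support and a Lipschitz square root.

Let $\bar\omega$ be the average of the $\omega_T$, and $\bar\omega_T$ the average of the $\omega_{T,a}$ over $a\notin T$. Set

$$\tau=\delta\log(1-b/2),\qquad y_T=\omega_T-\bar\omega+\tau/K,\qquad U_T=\phi^{-1}(y_T),$$

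$$h_{T,a}=\frac{U_T}{M-|T|}+\omega_{T,a}-\bar\omega_T,\qquad u_T=\frac{\prod_{a\notin T}\cosh h_{T,a}}{\cosh U_T}-1.$$

Then $\sum_Ty_T=\tau$ and $\sum_{a\notin T}h_{T,a}=U_T$. Choose $r=r(M)$ small enough that, for large $N$, each of $|U_T|$, $|h_{T,a}|$ and $|u_T|$ is at most $\epsilon/2$ whenever $\|\omega\|_\infty\le4r$.

The template has three kinds of core spins.

- Two *key spins* $s,t$, in different modalities, are joined by a link with parameter $\epsilon b$.
- For each $T$ there are $N$ *share spins*, assigned to a modality outside $T$. For every $a\notin T$, each of them has a bias owned by $a$ with parameter $\tanh h_{T,a}$.
- For each $T$ there are $N$ *dummy spins*, each with a self-link of parameter $u_T$.

We compare the core energies $H_\iota$, $\iota\in\{0,1\}$, given by

$$H_0=0,\qquad H_1=\operatorname{artanh}(\epsilon/2)\,st+\delta\sum_{i\text{ a share spin}}s_i.$$

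Their graphs differ in the edge between the key spins.

*Step 2: The edge cancels.* Fix the secret. By Lemma A.3, averaging over one share spin and one dummy spin of $T$ gives

$$\frac{\cosh(U_T+\iota\delta)}{\prod_a\cosh h_{T,a}}\,(1+u_T)=e^{\iota\delta y_T}.$$

The product over all such pairs is $e^{\iota N\delta\tau}=(1-b/2)^\iota$. Hence $(\omega,b,s,t)$ has density proportional to

$$\pi(\omega)\,(1+\epsilon bst)\,\big[(1-b/2)(1+\epsilon st/2)\big]^\iota. \tag{9}$$

Under both hypotheses, $\omega$ has density $\pi$ and is independent of $(b,s,t)$. Averaging the other factors over $b$ gives $1$ when $\iota=0$ and $1-\epsilon^2/4$ when $\iota=1$. So the key spins are uniform under both hypotheses.

Given the secret, the share spins of $T$ are independent with mean $\tanh(U_T+\iota\delta)$, and the dummy spins are fair.

*Step 3: The field shifts are hidden.* Fix $S\in\mathcal J$. Its reduced view contains no share spin of $S$ itself, since those spins and their ports all lie outside $S$. The reduced view is therefore generated, by a kernel not depending on $\iota$, from $(s,t)$ and

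$$Y_{\iota,b}(\omega)=\big(U_T+\iota\delta,\ h_{T,a}\ :\ T\ne S,\ a\in S\setminus T\big).$$

Let $Y_*$ be the same function with $\iota=0$ and $\tau=0$. For fixed $\iota$ and $b$, define a map $\Psi$ on $\{\|\omega\|_\infty\le4r\}$ by the following changes.

- For $T\ne S$, add $\Delta_T=\phi(U_T+\iota\delta)-y_T+\tau/K$ to $\omega_T$.
- Subtract $\sum_{T\ne S}\Delta_T$ from $\omega_S$.
- For $T\ne S$, choose a modality $a_T\notin S\cup T$ and add $\iota\delta$ to $\omega_{T,a_T}$.

The first two changes preserve $\bar\omega$. When evaluated with $\tau=0$, they replace $U_T$ by $U_T+\iota\delta$ for $T\ne S$. The third change, which uses Assumption 3.1, keeps $h_{T,a}$ unchanged for all $a\ne a_T$. Thus

$$Y_*(\Psi(\omega))=Y_{\iota,b}(\omega).$$

The bounds on $\phi$ show that $\Psi-\mathrm{id}$ and its derivative are $O(\delta)$. For large $N$, therefore, $\Psi$ is injective, its image contains the support of $\pi$, and $\det\Psi'=1+O(\delta)$. Since $\sqrt\pi$ is Lipschitz, the squared Hellinger distance between the laws of $\Psi(\omega)$ and $\omega$ is

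$$\frac12\int_{\|\omega\|_\infty\le4r}\Big(\sqrt{\pi(\omega)}-\sqrt{\pi(\Psi(\omega))\det\Psi'(\omega)}\Big)^2d\omega=O(\delta^2).$$

Now mix over $b$ given $(s,t)$. Under either hypothesis, the law of $(s,t,Y_{\iota,b})$ is within squared Hellinger distance $O(\delta^2)$ of the product of the uniform law and the law of $Y_*$. By the triangle inequality and Lemma A.3,

$$\operatorname{Aff}(\text{ideal views of }S\text{ under }H_0\text{ and }H_1)\ge1-C/N. \tag{10}$$

For complete cases, compare the laws of the secret, core spins and ports together. The two laws in Eq. 9 have affinity at least a positive constant. Each of the $KN$ share spins has conditional affinity $1-O(\delta^2)$. Dummy spins and ports have the same conditional law under both hypotheses. Hence

$$\operatorname{Aff}(Q_{H_0},Q_{H_1})\ge c>0. \tag{11}$$

*Step 4: Rounding and size.* Suppose $N\le p$, and put $\eta=p^{-3}$. The $O(1)$ distinct parameters are uniformly Lipschitz elementary functions of $\omega$, since

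$$\phi^{-1}(y)=\operatorname{artanh}\frac{e^{\delta y}-\cosh\delta}{\sinh\delta}.$$

A circuit with $(\log p)^{O(1)}$ gates can read $O(\log p)$ digits of each uniform variable and compute the parameters to $O(\log p)$ digits, with error at most $p^{-5}$. The key link needs no rounding. All other group probabilities are bounded below, so each of the $O(N)$ factors changes by a relative amount $O(p^{-5})$. For large $p$, rounding thus changes $Q_{H_\iota}$ by at most $\eta$ in total variation.

Send each parameter digit to the group samplers through a balanced binary tree of copy gates. The initial gates have $n_g=O(N)$, each tree has $\sum_gn_g=O(N\log N)$, and the $O(N\log p)$ sampler gates have $n_g\le2M$. Proposition A.2 now gives two Ising models, with energies $H_*+H_\iota$, on at most $N(\log p)^{C_2}$ spins. Both satisfy the bounds defining $\Theta$. Each of their observation laws is within $2\eta$ of the corresponding unrounded ideal view passed through $\mathsf K_S$.

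*Step 5: Testing.* Suppose $n\le N$. By Eqs. 10–11, the two ideal data sets have affinity at least

$$(1-C/N)^{Kn}c^{n_0}\ge c'c^{n_0}.$$

With equal priors, the testing error is at least $\operatorname{Aff}^2/4$. This is at least $2/q$, where $q=\lceil e^{C_1(n_0+1)}\rceil$ and $C_1$ is a suitable constant. For the two Ising models, the error is therefore at least $2/q-2\eta(Kn+n_0)$.

Take $N=\lfloor p/(Mq(\log p)^{C_2})\rfloor$. If the constant in the theorem is large enough, its hypothesis gives $N\ge n\log p$ and $\max\{n,n_0,q\}\le p$ for large $p$. The testing error is then at least $1/q$.

Place $q$ disjoint copies of the construction among the $p$ variables, and fill the remaining positions with independent fair spins. The copies use at most $p/M$ spins in total, so they fit in the modalities. Choose $\iota$ independently and uniformly for each copy. The copies yield independent data, and the graph determines all $q$ choices. The average probability of recovering it is thus at most $(1-1/q)^q<1/2$. ∎

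### A.4 THEOREM 3.2

Let $\Delta=\hat\theta-\theta$ and $W=\tilde\chi-\mathbb E_\theta\chi$. Every model on the segment from $\theta$ to $\hat\theta$ is supported on the union of their graphs, which has degree at most $2d$. Its parameters are bounded by $\beta$, so its single-spin conditional probabilities are bounded below.

Let $I$ be an independent set of the union graph. Conditioning on the spins outside $I$ gives, for every model on the segment,

$$\operatorname{Var}\langle\Delta,\chi(X)\rangle\ge c\sum_{i\in I}\mathbb E\Big(\Delta_i+\sum_j\Delta_{ij}X_j\Big)^2\ge c'\sum_{i\in I}\Big(\Delta_i^2+\sum_j\Delta_{ij}^2\Big).$$

The second step holds because the law of any $2d$ spins dominates a constant multiple of the uniform law. The union graph can be colored with $2d+1$ colors. Choosing the best color class bounds the variance below by $2c_1\|\Delta\|_2^2$ for some $c_1>0$.

Taylor's theorem and the definition of $\hat\theta$ now give

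$$c_1\|\Delta\|_2^2\le\log Z(\hat\theta)-\log Z(\theta)-\langle\Delta,\mathbb E_\theta\chi\rangle\le\langle\Delta,W\rangle.$$

Let $U$ index the vertices and the true edges, so that $|U|\le(d+1)p$. Outside $U$, every nonzero coordinate of $\Delta$ has magnitude at least $\alpha$. Hence

$$c_1\|\Delta\|_2^2\le\|\Delta\|_2\|W_U\|_2+\alpha^{-1}\|\Delta\|_2^2\|W\|_\infty.$$

We have $\mathbb E\|W_U\|_2^2\le(d+1)p/n$. If $n\ge Cp$, the inequalities of Markov and Hoeffding show that $\|W_U\|_2$ and $\|W\|_\infty$ are both less than $c_1\alpha/2$ with probability at least $2/3$. Then $\|\Delta\|_2<\alpha$, so the two graphs coincide. ∎

### A.5 THEOREM 3.3

Valiant and Vazirani (1986) proved that NP = RP if a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of every uniquely satisfiable formula. Let $\Phi$ be such a formula, of size $r$ in $k\le r$ variables, with solution $x^*\in\{0,1\}^k$.

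Take the secret $w$ uniform on $\{0,1\}^k$. For each $i\le k$, join two core spins $s_i,t_i$ by a link with parameter $-\epsilon w_i$. Add $N$ dummy spins, each with a self-link of parameter $\epsilon\Phi(w)$. This template can be built without knowing $x^*$. The model to be learned has core energy

$$H=\operatorname{artanh}(\epsilon)\sum_ix_i^*s_it_i.$$

By Lemma A.3, the secret and the core spins have weight

$$(1+\epsilon\Phi(w))^N\prod_i(1+\epsilon x_i^*s_it_i)(1-\epsilon w_is_it_i).$$

At $w=x^*$, this weight does not depend on the core spins and is at least $2^{-k}(1+\epsilon)^N$. At any other $w$, its average over the core spins is at most $1$. For some $N=O(k+\log(1/\eta))$, the core spins are therefore within total variation $\eta$ of uniform.

We can now simulate an observation of any $S\in\mathcal J$. Draw uniform core spins, draw the visible link ports as in Lemma A.3, and apply $\mathsf K_S$. The result is within $3\eta$ of an observation from the model $H_*+H$. No step uses $x^*$.

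Suppose the learner uses at most $p^c$ observations per pattern, and take $\eta=r^{-3c-1}$. The circuit has $O(r)$ gates, so the model has $r^2(\log r)^{O(1)}$ spins. For large $r$, pad each modality with independent fair spins to size $r^3$. The padded model belongs to $\Theta$ with $p=Mr^3$.

The entire data set is simulated in polynomial time with total variation error $O(1/r)$. With probability $2/3-o(1)$, the learner returns the true graph. That graph has an edge between $s_i$ and $t_i$ exactly when $x_i^*=1$. ∎

### A.6 THEOREM 3.4

Fix $i$ and write $w^*=(\theta_{ij})_{j\ne i}$. Exchanging $X_i$ and $X_i'$ sends $u$ to $-u$. It preserves the product base measure and multiplies the joint density by $e^{-\langle w^*,u\rangle}$. Hence, for bounded $F$,

$$\mathbb EF(u)=\mathbb E\big[F(-u)e^{-\langle w^*,u\rangle}\big].$$

Apply this to the first term of Eq. 3. With $\Delta=w-w^*$,

$$G(w)=\mathbb E\Big[u\,e^{-\langle w_B,u\rangle}\big(e^{\langle\Delta,u\rangle}-1\big)\Big].$$

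If $\|w\|_1\le\lambda$, then $|\langle w_B,u\rangle|\le4\lambda$ and $|\langle\Delta,u\rangle|\le8\lambda$. Therefore $\langle G(w),\Delta\rangle\ge e^{-12\lambda}\,\mathbb E\langle\Delta,u\rangle^2$.

Given all other variables, $X_j$ has density at least $e^{-2\lambda}$ with respect to $\mu_j$, and so has variance at least $e^{-2\lambda}\sigma^2$. Use this first for $X_i$ and $X_i'$, and then for the coordinate at which $|\Delta_j|$ is largest. This gives $\mathbb E\langle\Delta,u\rangle^2\ge4\sigma^4e^{-4\lambda}\|\Delta\|_\infty^2$, and thus

$$\langle G(w),w-w^*\rangle\ge4\sigma^4e^{-16\lambda}\|w-w^*\|_\infty^2. \tag{12}$$

Given the past, $\hat G^t$ is unbiased for $G(w^t)$, and $\|\hat G^t\|_\infty\le R:=8e^{4\lambda}$. Algorithm 1 runs exponential weights on the vertices of the $\ell_1$ ball of radius $\lambda$. The regret bound for this scheme (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) reads

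$$\sum_t\langle\hat G^t,w^t-w^*\rangle\le\lambda R\sqrt{2n'\log(2p)}.$$

The terms $\langle G(w^t)-\hat G^t,w^t-w^*\rangle$ are martingale differences bounded by $4\lambda R$. By Azuma's inequality, their sum is at most $8\lambda R\sqrt{n'\log p}$ with probability at least $1-p^{-2}$. On this event, Eq. 12 and convexity give

$$4\sigma^4e^{-16\lambda}\Big\|\frac1{n'}\sum_tw^t-w^*\Big\|_\infty^2\le10\lambda R\sqrt{\frac{\log(2p)}{n'}}.$$

A union bound over $i$ proves the stated inequality. Each round costs $O(Mp)$ operations per node, which gives the running time. ∎
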